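\documentclass[11pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Why is the Linear Independence Kink Qualification Generic?
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

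\begin{document}

\maketitle

\begin{abstract}
In abs-smooth optimization, the linear independence kink qualification (LIKQ)
takes the place that LICQ has in smooth optimization. Baumg\"artner, Bethke,
Shyshkanova and Walther used the structured jet-transversality theorem to show
that the problems satisfying LIKQ at every feasible point form an open and
dense set in the strong Whitney topology. This paper gives a short proof that
needs no jets, stratifications or transversality theorems. LIKQ is rewritten as
a full rank condition for one continuous matrix. Openness then follows from
continuity, and density from Sard's theorem applied to a perturbation with one
real parameter per function. The proof works for every order of
differentiability \(k \ge 1\), independently of the dimensions.
\end{abstract}

\section{Introduction}

The nonsmoothness of an optimization model often stems from finitely many
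evaluations of the absolute value, the maximum or the minimum. Collecting the
arguments of all absolute values in a vector \(z\), a function of this kind
can be written as
\[
  x \mapsto f(x, \abs{z}, z), \qquad\text{where}\qquad z = c(x, \abs{z}, z),
\]
with smooth \(f\) and \(c\), and is called \emph{abs-smooth}. For instance,
\(\max(x_1, x_2) = (x_1 + x_2 + \abs{z})/2\) with \(z = x_1 - x_2\). This
representation originates in algorithmic differentiation~\cite{Gri13}. The
\emph{linear independence kink qualification (LIKQ)} of~\cite{GW16} adapts the
linear independence constraint qualification (LICQ) to it and leads to
optimality conditions that can be tested in polynomial time~\cite{GW16,HS20}.
It is therefore of interest how restrictive LIKQ is.

For LICQ there are two classical answers. In~\cite{SR79}, Sard's theorem is
used to obtain LICQ at all feasible points for almost every constant shift of
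the constraints. In the theory of Jongen and co-workers~\cite{JJT00}, the same
property holds on a set of problems that is open and dense in the strong
Whitney topology. Results of the second type are also known for
complementarity constraints~\cite{SS01} and cardinality
constraints~\cite{LS21}.

For abs-smooth problems, openness and density were established
in~\cite[Theorem~16]{BBSW24}. Two obstacles have to be overcome. First,
constant shifts do not become small in the strong topology. Second, the
component \(c_i\) may depend on \(z_j\) only for \(j < i\), and a perturbation
has to respect this. The proof in~\cite{BBSW24}, which appears to be the only
one so far, encodes feasibility by a stratified set, verifies its weak Whitney
regularity, and identifies LIKQ with transversality. It then transfers all of
this to a larger space, in which each function has its own copy of the
variables, and invokes the structured jet-transversality theorem
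of~\cite{Gun08}.

Here both obstacles are removed by one device. Each defining function is
smoothed and then shifted by a multiple \(a_i \rho_i\) of a small
\emph{positive} function \(\rho_i\) of its own arguments. An equation
\(F_i - a_i \rho_i = 0\) is the same as \(F_i / \rho_i = a_i\), so it suffices
to choose the numbers \(a_i\) as regular values of the quotients. This is done
once for the whole space, without a Baire argument. Apart from calculus, only
Sard's theorem is used, and Remark~\ref{rmk:no-sard} shows that even this can
be replaced by counting parameters. The hypothesis of~\cite{BBSW24} that links
the order of differentiability to the dimensions is not needed.

Several ingredients are borrowed. Applying Sard's theorem to each active set is
the argument of~\cite{SR79}. Smoothing with a partition of unity and scaling a
perturbation by a positive function are textbook techniques,
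see~\cite[Chapter~2]{Hir76} and~\cite[Chapter~2, \S3]{GP74}, as is the passage
from compact sets to a strong neighborhood. The decomposition by the signs of
\(z\) and the block elimination in Lemma~\ref{lem:rank} have counterparts
in~\cite[Section~4]{BBSW24}; compare also the relation between LIKQ and LICQ
for complementarity constraints in~\cite{HKS21}. The contribution of this paper
is the observation that individual weights, together with the continuous
matrix~\eqref{eq:M}, make the rest of the machinery unnecessary.

Sections~\ref{sec:abs} and~\ref{sec:topo} fix the setting and construct the
weights. Section~\ref{sec:rank} reformulates LIKQ, Section~\ref{sec:generic}
proves the theorem, and Section~\ref{sec:conclusion} concludes.

Throughout, \([m] \coloneqq \{1, \ldots, m\}\), absolute values and signs of
vectors are taken entrywise, and \(\norm{\cdot}\) is the largest absolute value
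of an entry of a vector or matrix. An index set as a subscript selects the
corresponding components or rows, and \(I_s\) is the \(s \times s\) identity.
For a function \(F(x, y, z)\), the blocks of the Jacobian \(\D F\) are written
\(\D_1 F\), \(\D_2 F\), \(\D_3 F\).

\section{Prerequisites from abs-smooth optimization}\label{sec:abs}

The setting is that of~\cite{BBSW24}. Fix the numbers \(n, s, p, q\) of
variables, switches, inequalities and equalities, and put
\(d \coloneqq n + 2s\) and \(m \coloneqq s + p + q\). Since LIKQ involves first
derivatives, the order of differentiability is
\(k \in \{1, 2, \ldots, \infty\}\). Points of \(\R^d\) are written as
\(w = (x, y, z) \in \R^n \times \R^s \times \R^s\).

\begin{definition}[Problem data]
Let \(d_i \coloneqq n + 2(i-1)\) for \(i \in [s]\) and \(d_i \coloneqq d\) for
\(s < i \le m\). The space of \emph{problem data} is
\[
  \cP \coloneqq C^k(\R^{d_1}) \times \cdots \times C^k(\R^{d_m}).
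\]
An element \(\phi = (\phi_1, \ldots, \phi_m) = (c, g, h)\) consists of the
\emph{switching function} \(c\) and the constraints \(g\) and \(h\), with
\(s\), \(p\) and \(q\) components, respectively. The arguments of \(c_i\) are
\(x, y_1, \ldots, y_{i-1}, z_1, \ldots, z_{i-1}\). The \emph{feasible set} is
\[
  \cF(\phi) \coloneqq \{ (x, z) : z = c(x, \abs{z}, z),\
  g(x, \abs{z}, z) \ge 0,\ h(x, \abs{z}, z) = 0 \}.
\]
\end{definition}

An abs-smooth problem asks to minimize some \(f(x, \abs{z}, z)\) over
\(\cF(\phi)\). The objective plays no role below. A function on \(\R^{d_i}\) is
also regarded as a function on \(\R^d\) that ignores the other arguments. Thus
\(\D_2 c\) and \(\D_3 c\) are strictly lower triangular. With
\(\Sigma \coloneqq \diag(\sign(z))\) and all derivatives taken at
\((x, \abs{z}, z)\), one can therefore define
\begin{equation}\label{eq:J}
\begin{aligned}
  J_z &\coloneqq (I_s - \D_2 c\, \Sigma - \D_3 c)^{-1} \D_1 c, \\
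  J_g &\coloneqq \D_1 g + (\D_2 g\, \Sigma + \D_3 g) J_z, \\
  J_h &\coloneqq \D_1 h + (\D_2 h\, \Sigma + \D_3 h) J_z.
\end{aligned}
\end{equation}

\begin{definition}[LIKQ]\label{def:likq}
For \((x, z) \in \cF(\phi)\) let \(\alpha \coloneqq \{ i \in [s] : z_i = 0 \}\)
and \(\beta \coloneqq \{ i \in [p] : g_i(x, \abs{z}, z) = 0 \}\). Then \(\phi\)
satisfies \emph{LIKQ} at \((x, z)\) if the \(\abs{\alpha} + \abs{\beta} + q\)
rows of \((J_z)_\alpha\), \((J_g)_\beta\) and \(J_h\) are linearly independent.
\end{definition}

\section{Prerequisites from differential topology}\label{sec:topo}

\begin{definition}[Strong Whitney topology]
For \(f \in C^k(\R^N)\), a finite \(\ell \le k\) and a continuous function
\(\varepsilon \colon \R^N \to (0, \infty)\) let
\[
  U^\ell(f, \varepsilon) \coloneqq \{ \tilde f \in C^k(\R^N) :
  \abs{\partial^\kappa (\tilde f - f)(v)} < \varepsilon(v)
  \text{ for all } v \in \R^N,\ \abs{\kappa} \le \ell \},
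\]
where \(\kappa\) is a multi-index of order \(\abs{\kappa}\). As \(\varepsilon\)
varies, these sets form a neighborhood basis of \(f\) in the \emph{strong
Whitney \(C^\ell\)-topology}. As usual, the \(C^\infty\)-topology is obtained
by admitting all finite \(\ell\). The space \(\cP\) carries the product
topology.
\end{definition}

Treating \(g\) and \(h\) as vector-valued functions gives the same topology,
because the minimum of finitely many functions \(\varepsilon\) is again
continuous and positive.

A point \(a \in \R^j\) is a \emph{regular value} of \(H \colon \R^N \to \R^j\)
if \(\D H(v)\) has linearly independent rows whenever \(H(v) = a\).

\begin{theorem}[{Sard \cite{Sar42}, see also \cite[\S3]{Mil65}}]\label{thm:sard}
If \(H \colon \R^N \to \R^j\) is of class \(C^\infty\), then Lebesgue almost
every \(a \in \R^j\) is a regular value of \(H\).
\end{theorem}

The next lemma supplies the substitute for constant shifts.

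\begin{lemma}[Positive weights]\label{lem:weight}
For every set \(U^\ell(f, \varepsilon)\) there are
\(\tilde f, \rho \in C^\infty(\R^N)\) with \(\rho > 0\) everywhere such that
\(\tilde f - a \rho \in U^\ell(f, \varepsilon)\) for all \(a \in [-1, 1]\).
\end{lemma}

\begin{proof}
Let \(\chi_1, \chi_2, \ldots\) be a locally finite \(C^\infty\) partition of
unity on \(\R^N\) with compact supports, and let \(\norm{\cdot}_\ell\) be the
largest supremum norm of a derivative of order at most \(\ell\).
Mollifications of \(f\) converge to \(f\) uniformly on compact sets, together
with these derivatives. Hence there are \(f_j \in C^\infty(\R^N)\) and
\(\delta_j > 0\) with
\[
  \norm{\chi_j (f_j - f)}_\ell + \delta_j \norm{\chi_j}_\ell
  < 2^{-j} \min_{\supp \chi_j} \varepsilon .
\]
Put \(\tilde f \coloneqq \sum_j \chi_j f_j\) and
\(\rho \coloneqq \sum_j \delta_j \chi_j > 0\). Then
\(\tilde f - a \rho - f = \sum_j \chi_j (f_j - f - a \delta_j)\). At any point
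\(v\), the derivatives up to order \(\ell\) of the \(j\)-th summand are smaller
than \(2^{-j} \varepsilon(v)\) in absolute value, and summing over \(j\) gives
the claim.
\end{proof}

\section{LIKQ as a continuous rank condition}\label{sec:rank}

The matrices in Definition~\ref{def:likq} jump with the signs of \(z\) and
with the active sets. This can be avoided. For \(\phi = (c, g, h) \in \cP\)
define the residual \(F = F^\phi \colon \R^d \to \R^m\) by
\(F(w) \coloneqq (c(w) - z,\, g(w),\, h(w))\) and the \(m \times (n + s + m)\)
matrix
\begin{equation}\label{eq:M}
  M^\phi(w) \coloneqq
  \bigl[\; \D_1 F(w) \;\big|\; \D_2 F(w) \diag(y) + \D_3 F(w) \diag(z)
  \;\big|\; \diag(F(w)) \;\bigr].
\end{equation}
Its entries are polynomials in \(w\), \(\phi(w)\) and \(\D\phi(w)\), which will
give openness. Its first two blocks form a Jacobian, which will give density.
Indeed, for \(\sigma \in \{-1, 0, 1\}^s\) consider the smooth map
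\[
  \gamma_\sigma \colon \R^n \times \R^s \to \R^d, \qquad
  \gamma_\sigma(x, u) \coloneqq
  \bigl( x,\ (\abs{\sigma_i} e^{u_i})_{i \in [s]},\
  (\sigma_i e^{u_i})_{i \in [s]} \bigr).
\]
Its image consists of all points \((x, \abs{z}, z)\) with
\(\sign(z) = \sigma\), and by the chain rule
\begin{equation}\label{eq:M-jacobian}
  M^\phi(w) = \bigl[\; \D (F \circ \gamma_\sigma)(x, u) \;\big|\;
  \diag(F(w)) \;\bigr]
  \qquad\text{for } w = \gamma_\sigma(x, u).
\end{equation}

Call a row of a matrix \emph{removable} if it contains the only nonzero entry
of some column. Such a row cannot take part in a linear dependence among the
rows.

\begin{lemma}[LIKQ as a rank condition]\label{lem:rank}
The data \(\phi\) satisfy LIKQ at \((x, z) \in \cF(\phi)\) if and only if
\(\rank M^\phi(x, \abs{z}, z) = m\).
\end{lemma}

\begin{proof}
Evaluate everything at \((x, \abs{z}, z)\), where \(F = (0, g, 0)\), and let
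\(A \coloneqq \D_2 F\, \Sigma + \D_3 F\). The middle block of \(M^\phi\) is
\(A \diag(z)\). The first \(s\) rows of \(A\) form the invertible matrix
\(-(I_s - \D_2 c\, \Sigma - \D_3 c)\), so by~\eqref{eq:J} the block rows of
\(\D_1 F + A J_z\) are \(0\), \(J_g\) and \(J_h\). Up to zero columns,
\(M^\phi\) therefore equals
\[
  \left[\; A \;\middle|\; \begin{matrix} 0 \\ I_{p+q} \end{matrix} \;\right]
  \begin{bmatrix}
    -J_z & \diag(z) & 0 \\
    J_g  & 0        & \diag(g) \\
    J_h  & 0        & 0
  \end{bmatrix}.
\]
The left factor is block triangular and invertible. In the right factor, the
rows with \(z_i \ne 0\) or \(g_i \ne 0\) are removable. Up to sign and appended
zeros, the others are the rows in Definition~\ref{def:likq}.
\end{proof}

\begin{example}[A degenerate kink]
Let \(n = s = 1\), \(p = q = 0\) and \(c(x) = \sin(x) - x\), as
in~\cite[Example~4]{BBSW24}. On the feasible set,
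\(M^\phi = [\, \cos(x) - 1 \mid -z \mid 0 \,]\). Since \(z = c(x)\) vanishes
only for \(x = 0\), LIKQ fails exactly at the origin.
\end{example}

\section{Genericity of LIKQ}\label{sec:generic}

The following statement contains~\cite[Theorem~16]{BBSW24}, where
\(k \ge n - q\) is assumed.

\begin{theorem}[Genericity of LIKQ]\label{thm:main}
For every \(k \in \{1, 2, \ldots, \infty\}\) the set
\[
  \cG \coloneqq \{ \phi \in \cP :
  \phi \text{ satisfies LIKQ at every point of } \cF(\phi) \}
\]
is open and dense in \(\cP\) with respect to the strong Whitney
\(C^k\)-topology. It is even open in the strong Whitney \(C^1\)-topology.
\end{theorem}

\begin{proof}
\emph{Density.} Any neighborhood of \(\phi \in \cP\) contains a product of sets
\(U^\ell(\phi_i, \varepsilon_i)\). Lemma~\ref{lem:weight} provides smooth
functions \(\tilde\phi_i\) and \(\rho_i > 0\) on \(\R^{d_i}\) such that
\[
  \psi \coloneqq (\tilde\phi_1 - a_1 \rho_1, \ldots, \tilde\phi_m - a_m \rho_m)
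  \in \cP
\]
lies in this neighborhood for every \(a \in [-1, 1]^m\). With
\(G_i \coloneqq F^{\tilde\phi}_i / \rho_i \in C^\infty(\R^d)\), which does not
depend on \(a\), the residual of \(\psi\) is
\begin{equation}\label{eq:quotient}
  F^\psi_i = \rho_i \, (G_i - a_i), \qquad i \in [m].
\end{equation}
Choose \(a \in [-1, 1]^m\) such that \(a_\cI\) is a regular value of
\(G_\cI \circ \gamma_\sigma\) for all \(\sigma \in \{-1, 0, 1\}^s\) and all
nonempty \(\cI \subseteq [m]\). This is possible since, by
Theorem~\ref{thm:sard}, each of these finitely many conditions excludes only a
null set of vectors \(a\).

Let \((x, z) \in \cF(\psi)\), write
\(w \coloneqq (x, \abs{z}, z) = \gamma_\sigma(x, u)\) and put
\(\cI \coloneqq \{ i \in [m] : F^\psi_i(w) = 0 \}\). For \(i \in \cI\),
equation~\eqref{eq:quotient} and the product rule give
\[
  (G_i \circ \gamma_\sigma)(x, u) = a_i
  \qquad\text{and}\qquad
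  \D (F^\psi_i \circ \gamma_\sigma)(x, u)
  = \rho_i(w) \, \D (G_i \circ \gamma_\sigma)(x, u).
\]
By~\eqref{eq:M-jacobian} and the choice of \(a\), the rows of \(M^\psi(w)\)
with index in \(\cI\) are linearly independent. All other rows are removable
because of the block \(\diag(F^\psi(w))\). Hence \(\rank M^\psi(w) = m\), and
Lemma~\ref{lem:rank} shows that \(\psi \in \cG\).

\medskip
\emph{Openness.} Let \(\phi = (c, g, h) \in \cG\). For each integer \(r \ge 1\)
there is \(\eta_r > 0\) with the following property: any \(\psi \in \cP\)
satisfies LIKQ at each point \((x, z) \in \cF(\psi)\) for which
\begin{equation}\label{eq:close}
  \norm{x} \le r, \qquad \norm{\psi(w) - \phi(w)} < \eta_r, \qquad
  \norm{\D\psi(w) - \D\phi(w)} < \eta_r,
\end{equation}
where \(w = (x, \abs{z}, z)\). Otherwise there are counterexamples \(\psi^\nu\)
and \(w^\nu = (x^\nu, \abs{z^\nu}, z^\nu)\) with \(1/\nu\) in place of
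\(\eta_r\), and after passing to a subsequence \(x^\nu\) converges. Feasibility
gives \(\abs{z_i^\nu - c_i(w^\nu)} < 1/\nu\), and \(c_i(w^\nu)\) is a
continuous function of \(x^\nu, z_1^\nu, \ldots, z_{i-1}^\nu\). By induction on
\(i\), every \(z_i^\nu\) converges, so \(w^\nu\) tends to some
\(w = (x, \abs{z}, z)\). It follows that
\[
  \psi^\nu(w^\nu) \to \phi(w) \qquad\text{and}\qquad
  \D\psi^\nu(w^\nu) \to \D\phi(w).
\]
Consequently \((x, z) \in \cF(\phi)\) and
\(M^{\psi^\nu}(w^\nu) \to M^\phi(w)\). By Lemma~\ref{lem:rank}, matrices of
rank less than \(m\) then converge to a matrix of rank \(m\), which is
impossible.

Now take a continuous \(\varepsilon \colon \R^n \to (0, \infty)\) with
\(\varepsilon(x) \le \eta_r\) whenever \(r - 1 \le \norm{x} \le r\). For
example, prescribe the value \(\min(\eta_1, \ldots, \eta_r)\) at
\(\norm{x} = r - 1\) and interpolate linearly in \(\norm{x}\). Since \(x\) is
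among the arguments of every \(\phi_i\), one may regard \(\varepsilon\) as a
function on each \(\R^{d_i}\). Every
\(\psi \in \prod_i U^1(\phi_i, \varepsilon)\) satisfies~\eqref{eq:close} at
each of its feasible points for a suitable \(r\), and thus belongs to \(\cG\).
\end{proof}

The proof is complete at this point. The two remarks below are supplements.

\begin{remark}[Other formulations]
Problems without constraints are the case \(p = q = 0\) of
Theorem~\ref{thm:main}. If the data depend only on \((x, \abs{z})\), as
in~\cite{GW16}, the proof applies unchanged with the smaller domains in place
of \(\R^{d_i}\), because \(\tilde\phi_i\) and \(\rho_i\) always have the same
arguments as \(\phi_i\). The auxiliary function used for these cases
in~\cite[Remark~17]{BBSW24} is not required.
\end{remark}

\begin{remark}[Avoiding Sard's theorem]\label{rmk:no-sard}
With affine instead of constant coefficients, density needs only the fact that
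a smooth map \(\R^{N-1} \to \R^N\), being locally Lipschitz, has an image of
measure zero. Reductions of this type were suggested by Gromov,
see~\cite{BM15}.

For \(B \in \R^{m \times n}\) with rows \(B_i\), let
\(\psi_i \coloneqq \tilde\phi_i - (a_i + B_i x) \rho_i\). If
\(\norm{\chi_j}_\ell\) is replaced by
\(\norm{\chi_j}_\ell + \sum_{t \in [n]} \norm{x_t \chi_j}_\ell\) in the proof
of Lemma~\ref{lem:weight}, then \(\psi\) lies in the given neighborhood
whenever \(\norm{a}, \norm{B} \le 1\). Suppose that \(\psi\) violates LIKQ at a
feasible point, and define \(\sigma\), \(u\) and \(\cI\) as in the density
proof. Let \(\cK \coloneqq \{ i : \sigma_i \ne 0 \} \subseteq [s] \subseteq
\cI\) and \(H \coloneqq G_\cI \circ \gamma_\sigma\), which is a function of
\((x, u_\cK)\) alone. Since \(F^\psi_i = \rho_i (G_i - a_i - B_i x)\),
Lemma~\ref{lem:rank} and~\eqref{eq:M-jacobian} yield a nonzero
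\(\lambda \in \R^\cI\) with
\[
  \lambda^T \D_{u_\cK} H = 0, \qquad
  \lambda^T B_\cI = \lambda^T \D_x H, \qquad
  a_\cI = H - B_\cI x .
\]
At every point, \(\D_{u_\cK} H_\cK\) is lower triangular with diagonal entries
\(-\sigma_i e^{u_i} / \rho_i \ne 0\). The first equation thus expresses
\(\lambda_\cK\) linearly in \(\lambda_{\cI \setminus \cK}\), with coefficients
that are smooth in \((x, u_\cK)\). In particular, \(\lambda\) can be scaled so
that \(\lambda_t = 1\) for some \(t \in \cI \setminus \cK\). The other two
equations then give the \(n + \abs{\cI}\) entries of \(B_t\) and \(a_\cI\) as
smooth functions of the remaining entries of \((a, B)\) and of the
\(n + \abs{\cI} - 1\) entries of \(x\), \(u_\cK\) and
\(\lambda_{\cI \setminus (\cK \cup \{t\})}\). There are finitely many choices
of \((\sigma, \cI, t)\). Hence the parameters \((a, B)\) with
\(\psi \notin \cG\) lie in finitely many smooth images of \(\R^{m(n+1)-1}\) in
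\(\R^{m(n+1)}\), and so form a null set.
\end{remark}

\section{Conclusion and Outlook}\label{sec:conclusion}

The genericity of LIKQ rests on two facts: LIKQ is a full rank condition for a
continuous matrix, and division by a positive weight turns a perturbation that
is small in the strong topology into a constant shift. The triangular structure
of the switching function is preserved automatically, and it provides the
compactness needed for openness. It would be interesting to know whether
weighted affine perturbations of the objective give a similarly short approach
to the generic nondegeneracy of stationary points, a question raised
in~\cite[Section~6]{BBSW24}.

\begin{thebibliography}{BBSW24}

\bibitem[BBSW24]{BBSW24}
L.~Baumg\"artner, F.~Bethke, G.~Shyshkanova and A.~Walther.
How stringent is the linear independence kink qualification in abs-smooth
optimization? arXiv:2412.09175, 2024.

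\bibitem[BM15]{BM15}
P.~Bernard and V.~Mandorino.
Some remarks on Thom's transversality theorem.
\emph{Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)} 14 (2015), 361--386.

\bibitem[GP74]{GP74}
V.~Guillemin and A.~Pollack.
\emph{Differential Topology}. Prentice-Hall, 1974.

\bibitem[Gri13]{Gri13}
A.~Griewank.
On stable piecewise linearization and generalized algorithmic differentiation.
\emph{Optim. Methods Softw.} 28 (2013), 1139--1178.

\bibitem[G\"un08]{Gun08}
H.~G\"unzel.
The structured jet transversality theorem.
\emph{Optimization} 57 (2008), 159--164.

\bibitem[GW16]{GW16}
A.~Griewank and A.~Walther.
First- and second-order optimality conditions for piecewise smooth objective
functions. \emph{Optim. Methods Softw.} 31 (2016), 904--930.

\bibitem[Hir76]{Hir76}
M.~W. Hirsch.
\emph{Differential Topology}. Springer, 1976.

\bibitem[HKS21]{HKS21}
L.~C. Hegerhorst-Schultchen, C.~Kirches and M.~C. Steinbach.
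Relations between abs-normal NLPs and MPCCs. Part~1: Strong constraint
qualifications. \emph{J. Nonsmooth Anal. Optim.} 2 (2021). arXiv:2007.14654.

\bibitem[HS20]{HS20}
L.~C. Hegerhorst-Schultchen and M.~C. Steinbach.
On first and second order optimality conditions for abs-normal NLP.
\emph{Optimization} 69 (2020), 2629--2656.

\bibitem[JJT00]{JJT00}
H.~Th. Jongen, P.~Jonker and F.~Twilt.
\emph{Nonlinear Optimization in Finite Dimensions}. Kluwer, 2000.

\bibitem[LS21]{LS21}
S.~L\"ammel and V.~Shikhman.
Cardinality-constrained optimization problems in general position and beyond.
arXiv:2106.08083, 2021.

\bibitem[Mil65]{Mil65}
J.~W. Milnor.
\emph{Topology from the Differentiable Viewpoint}.
University Press of Virginia, 1965.

\bibitem[Sar42]{Sar42}
A.~Sard.
The measure of the critical values of differentiable maps.
\emph{Bull. Amer. Math. Soc.} 48 (1942), 883--890.

\bibitem[SR79]{SR79}
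J.~E. Spingarn and R.~T. Rockafellar.
The generic nature of optimality conditions in nonlinear programming.
\emph{Math. Oper. Res.} 4 (1979), 425--430.

\bibitem[SS01]{SS01}
S.~Scholtes and M.~St\"ohr.
How stringent is the linear independence assumption for mathematical programs
with complementarity constraints?
\emph{Math. Oper. Res.} 26 (2001), 851--863.

\end{thebibliography}

\end{document}
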